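# Which Winners Can Thompson Sampling Learn in Dueling Bandits?

Claude

*Autonomous unpublished manuscript*

## Abstract

The simplest Thompson Sampling algorithm for Dueling Bandits draws two preference matrices from the posterior and lets their winners duel. It can be run with any definition of a winner, and we ask for which definitions it works. For a monotone tournament solution, it has regret $O(\log T)$ on every instance without ties if and only if the solution is *set-monotone*, a condition from the theory of strategyproof voting. Otherwise, there is an instance on which its regret is not $O(T^\rho)$ for any $\rho<1/2$. The top cycle, minimal covering set and bipartisan set pass this test. The lower bound also applies to every definition that names a single winner and allows at least three actions to be that winner. For Maximin, Borda and Copeland winners, we give fixed instances with regret $T^{1-o(1)}$. Finally, we characterize the definitions that have sublinear Bayesian regret under every product prior.

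## 1 Introduction

In Dueling Bandits [19], a learner repeatedly selects two actions and sees only which of them won a noisy comparison. Preferences may be cyclic, so there are many definitions of an optimal action. Algorithms have been designed for them largely one at a time, including RMED [6] and Versatile Dueling Bandits [14] for Condorcet winners, CCB [20] for Copeland winners, Sparse Borda [5], and confidence-bound methods for several tournament solutions [11]. Thompson Sampling underlies Independent Self-Sparring (ISS) [15] and Double Thompson Sampling (DTS) [17].

Lekang and Lamperski [8] proposed a particularly simple version, in which the winners of two independent posterior samples duel, and observed that any definition of optimality can be plugged into it. They proved a Bayesian regret bound of order $\sqrt T$ for Maximin winners. For Borda winners, they added forced exploration. This leaves open which definitions the plain algorithm can learn, and why.

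Our contributions are as follows: (1) we identify two axioms that give logarithmic regret, and prove that they are necessary for every tournament solution and every single-winner definition, (2) we deduce that no single-winner definition with three possible winners is learned at a rate $T^\rho$ with $\rho<1/2$, (3) we give exact characterizations for all monotone definitions when logged data are allowed, and for all definitions in the Bayesian setting, and (4) we prove nearly linear regret for Maximin, Borda and Copeland winners.

## 2 Background

### 2.1 Dueling Bandits

There are $A\ge3$ actions and $m=\binom A2$ unordered pairs. At time $t$ the learner selects $I_t$ and $J_t$, and $I_t$ wins with probability $X(I_t,J_t)$, independently of the past. The unknown matrix satisfies $X(i,j)=1-X(j,i)\in(0,1)$.

We identify $X$ with a point of $(0,1)^m$ by writing $X_e=X(i,j)$ for $e=\{i,j\}$ with $i<j$. Distances are in the maximum norm. We put $\Delta_e=|X_e-1/2|$, and call $e$ a tie if $\Delta_e=0$. The history before time $t$ is $H_t$.

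### 2.2 Optimal Actions

#### 2.2.1 Rules and Margins

A *rule* $W$ measurably assigns to each matrix a nonempty set $W(X)$ of winners. The other actions are losers. The *margin* $\delta(X)$ is the largest $r\in[0,1]$ such that $W$ is constant on the matrices at distance less than $r$ from $X$. We call $X$ *regular* if $\delta(X)>0$.

Throughout, we assume that almost every matrix is regular. This holds for every rule defined by finitely many polynomial inequalities.

A *tournament rule* depends only on who beats whom, whenever there are no ties. The Copeland rule, which selects the actions that beat the most others, is an example. A *single-winner rule* has one winner at every regular matrix. Examples are Maximin, which maximizes $\min_jX(i,j)$, and Borda, which maximizes $\sum_jX(i,j)$.

#### 2.2.2 Losers and Spoilers

A pair is *pivotal* between regular matrices $X$ and $Y$ if they differ only on that pair and $W(X)\ne W(Y)$. We use two axioms.

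- **(L) Independence of losers.** A pivotal pair always meets both $W(X)$ and $W(Y)$.
- **(S) No spoilers.** A pivotal pair is always contained in $W(X)\cup W(Y)$.

Axiom (L), due to Laslier [7], says that a duel between two losers does not matter. Axiom (S) excludes an action that loses both before and after its results change, yet alters who wins.

#### 2.2.3 Set-Monotone Rules

Again we compare only regular matrices. A rule is *monotone* if a winner $i$ remains a winner when some $X(i,j)$ is raised. It is *set-monotone* if $W(X)$ does not change when $X(j,i)$ is lowered for a loser $j$. Brandt [3] introduced this condition and showed that it implies a form of strategyproofness. We have
$$\text{set-monotone}\iff\text{monotone and (S)}\iff\text{monotone, (S) and (L)}.$$

Indeed, suppose $W$ is set-monotone, and that raising $X(i,j)$ to $Y(i,j)$ changes the winners. Then $j\in W(X)$ and $i\in W(Y)$, which gives all three properties. Conversely, under a monotone rule a weakened loser remains a loser, so (S) forbids any change.

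### 2.3 Regret

We count the expected selections of losers:
$$R_T(X)=\frac12\sum_{t=1}^T\Big(\mathbb P[I_t\notin W(X)]+\mathbb P[J_t\notin W(X)]\Big).$$
For fixed $X$, this is within constant factors of any regret that charges nothing for winners and a positive amount for each loser. That includes the usual Condorcet, Copeland and Borda regrets.

Unless stated otherwise, the learner starts with no data. A *warm start* gives it a prescribed number of independent logged duels of each pair, drawn from the true matrix. We write $\overline R_T(X)$ for the supremum of the regret over these numbers, so $\overline R_T(X)\ge R_T(X)$.

## 3 Algorithms

### 3.1 Thompson Sampling for Dueling Bandits

> **Algorithm 1** Thompson Sampling with rule $W$
>
> **Input:** a prior on $X$
>
> For $t=1,2,\dots$
> 1. Draw $\theta$ and $\theta'$ independently from the posterior given $H_t$.
> 2. Draw $I_t$ uniformly from $W(\theta)$ and, independently, $J_t$ uniformly from $W(\theta')$.
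> 3. Let $I_t$ and $J_t$ duel, and record the outcome.

The default prior is uniform on $(0,1)^m$, so each unordered pair has its own Beta posterior. A duel of an action against itself carries no information. With the Maximin rule, this is Algorithm 1 of [8].

### 3.2 Comparison to State-of-the-Art

ISS keeps one posterior per action and does not estimate $X$. DTS estimates $X$, but filters both choices through confidence bounds and selects its second action as a challenger to the first. Wu and Liu [17] explain informally that the filters prevent traps. Algorithm 1 has no filters or tuning parameters, so all of its exploration comes from the rule.

## 4 Theoretical Results

The prior is uniform except in Theorem 4.4. Implicit constants may depend on $A$, $W$ and $X$. Appendix A contains all proofs. We begin with the main result.

**Theorem 4.1**

*(a) For a tournament rule or a single-winner rule, the following are equivalent.*

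1. *At every regular $X$, $R_T(X)=O(\log T)$.*
2. *At every regular $X$, $R_T(X)=O(T^\rho)$ for some $\rho<1/2$.*
3. *The rule satisfies (L) and (S). For a monotone rule, this means that it is set-monotone.*

*(b) If a single-winner rule satisfies (L), then at most two actions ever win at regular matrices.*

*(c) Let $W$ be any monotone rule. If it is set-monotone, then $\overline R_T(X)=O(\log T)$ at every regular $X$. If it is not, then for every $\varepsilon>0$ some regular $X$ has $\overline R_T(X)\ge T^{1-\varepsilon}$ for all large $T$.*

Part (b) is an analogue of the Muller–Satterthwaite theorem [9]. Parts (a) and (c) rest on the next two theorems.

**Theorem 4.2** *Let $W$ be any rule satisfying (S), and let $X$ be regular.*

*(a) If $W$ also satisfies (L), then $\overline R_T(X)=O(\log T)$.*

*(b) If, in addition, $W$ is a tournament rule and $X$ has no ties, then*
$$\overline R_T(X)\le4A\,|W(X)|\sum_{e:\,e\cap W(X)\ne\emptyset}\frac{\log T}{\Delta_e^2}+O(1).$$

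*(c) Even without (L), $\overline R_T(X)=O(\sqrt{T\log T})$.*

The proof corrects a wrong sample one entry at a time. The axioms show that an entry at which the winners change is likely to be observed. Bounds on inverse posterior mass go back to Agrawal and Goyal [2], and conditioning on the outcome sequences to control the mass of a box also appears in [1].

**Theorem 4.3** *Let $\varepsilon>0$.*

*(a) If any rule violates (L), then on a set of matrices of positive measure, $R_T(X)$ is not $O(T^\rho)$ for any $\rho<1/2$.*

*(b) If a tournament rule satisfies (L) but violates (S), then some $X$ without ties has $R_T(X)\ge T^{1-\varepsilon}$ for all large $T$.*

*(c) If a monotone rule violates (S), then some regular $X$ has $\overline R_T(X)\ge T^{1-\varepsilon}$ for all large $T$.*

The exponent $1/2$ is sharp. Take $W(X)=\{3\}$ when $X(1,2)>1/2$, and $W(X)=\{1,2,3\}$ otherwise. Both Theorem 4.2(c) and Theorem 4.3(a) apply to this rule.

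Part (b) is the hardest, because uncertainty about other pairs may cause a spoiler to be explored. The proof leads the algorithm through a finite sequence of beliefs that exhausts this incidental exploration.

**Theorem 4.4** *Let $X$ be drawn from a product prior under which it is almost surely regular, and run Algorithm 1 with that prior. If $W$ satisfies (S), then*
$$\mathbb E[R_T(X)]\le6+13A^3\,\mathbb E\left[\min\left\{T,\ \frac{\sqrt{T\log(AT)}}{\delta(X)}\right\}\right]=o(T).$$
*If $W$ violates (S), then some such prior has $\mathbb E[R_T(X)]\ge T/(4A)$ for all $T$.*

For a tournament rule and the uniform prior, $\mathbb P[\delta(X)<s]\le A^2s$. The upper bound is then at most an absolute constant times $A^5\sqrt T\log^{3/2}(AT)$, with no dependence on gaps. The proof applies confidence sets to posterior samples, as in Russo and Van Roy [12].

The last theorem supplies explicit instances with nearly linear regret.

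**Theorem 4.5** *Let $Y$ be regular, and let $j$ be an action that wins at some regular matrix. Let $F$ be the set of pairs $\{j,k\}$ with $k\notin W(Y)$, and let $\mathcal Y$ be the set of matrices that agree with $Y$ outside $F$. Suppose that*

1. *$j$ loses at every matrix within some fixed positive distance of $\mathcal Y$, and*
2. *every $k\ne j$ wins at some regular matrix in $\mathcal Y$.*

*Then, for every true matrix $X\in\mathcal Y$, each $k\ne j$ is selected at least $T\exp(-O((\log\log T)^2))$ times in expectation.*

### 4.1 Comparison to State-of-the-Art

The earlier results that we know of treat one definition of optimality at a time. The closest positive result is by Abe, Ariu and Wang [1], who play the Nash equilibrium of a single sampled zero-sum game with Gaussian feedback. When the equilibrium is unique, actions outside its support contribute $O(\log T)$ to the cumulative duality gap. Theorem 4.2 needs no equilibrium structure.

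The closest negative result is by Xu, Honda and Sugiyama [18]. In a different feedback model, they prove polynomial regret for Thompson Sampling with Borda winners when two of three arms are known. Thompson Sampling is also known to neglect informative actions that cannot be optimal [13], and to fail against an informed opponent [10]. The converse in Theorem 4.4 is of that kind. In contrast, Theorems 4.3(a), 4.3(b) and 4.5 start from the uniform prior with no data.

## 5 Results for Specific Winners

The results in this section are analytical consequences of the theorems.

### 5.1 Winners That Are Learned

The top cycle, minimal covering set and bipartisan set are set-monotone [3, Remark 1]. So is the rule that returns the Condorcet winner if there is one, and all actions otherwise. Theorem 4.2(b) applies to each. With a Condorcet winner, the sum in that bound has only $A-1$ terms.

The essential set [4] is the union of the supports of the equilibria of the game $P=X-1/2$. By Tucker's theorem [16], some probability vector $x$ has $Px\le0$ and $x-Px>0$. The essential set is the support of any such $x$. Weakening a loser preserves both inequalities, so this rule is set-monotone and Theorem 4.2(a) applies.

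### 5.2 Winners That Are Not Learned

In the first three scenarios, Theorem 4.5 gives $R_T(X)=T^{1-o(1)}$. Its hypotheses survive small perturbations, so each scenario yields an open set of instances.

**Maximin.** Let $A\ge3$ and $X(i,k)=1/(1+e^{u_k-u_i})$, the utility model of the experiments in [8]. Suppose that $u_1>\dots>u_A$ and $u_{A-1}-u_A>u_1-u_{A-1}$. Put $j=A$ and $w=A-1$.

Form $Y$ by lowering each $X(k,A)$ with $k\le A-2$ to a value below $X(w,1)$. Throughout $\mathcal Y$, row $w$ has minimum $X(w,1)$, while row $A$ has minimum at most $X(A,w)<X(w,1)$. Thus $W(Y)=\{w\}$ and condition 1 holds. Restoring a single entry $X(k,A)$ makes $k$ the unique winner, which gives condition 2.

Algorithm 1 of [8] therefore has nearly linear regret even when a Condorcet winner exists. This is consistent with the Bayesian bound of [8]. The regret there is $X(i^*,I_t)-1/2$ for the Maximin winner $i^*$, which can be negative when there is no Condorcet winner. Under the uniform prior, nearly linear positive and negative contributions cancel.

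**Borda.** Let $A=3$, $X(1,2)=0.55$, $X(1,3)=0.8$ and $X(2,3)=0.75$. Take $Y=X$ and $j=3$. On $\mathcal Y$, the off-diagonal sum of row 1 is $1.35$, and that of row 3 is below $1.2$. Action 2 wins once $X(2,3)>0.9$.

**Copeland.** Let $A=4$, where 1 beats 2 and 3, 2 beats 3 and 4, 3 beats 4, and 4 beats 1. Take $Y=X$ and $j=3$. The winners are 1 and 2. Reversing $\{3,4\}$ adds 4 to them, while 3 still loses.

**Uncovered set.** An action is covered if another beats it and everything it beats. Add to the last tournament an action 5 that beats only 2 and 3. Then 3 and 5 are covered, but reversing $\{3,5\}$ uncovers 3. So (L) fails and Theorem 4.3(a) applies.

## 6 Conclusion

Whether Thompson Sampling learns a winner is governed by the social choice axioms that define it. Several standard set-valued definitions need no added exploration, while every single-winner definition with three possible winners incurs polynomial regret.

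The results have three limits. Without warm starts, we have not determined when logarithmic regret is possible for set-valued rules that use the sizes of the entries, satisfy (L), and violate (S). The implicit constants in Theorem 4.2 can be exponential in the number of pairs. Finally, the lower bounds are asymptotic and concern expected regret, so typical short runs need not show them.

## A Theoretical Results

Write $\mathbb P_t$ for probability under the posterior at time $t$, and $N_e$ for the number of duels of pair $e$ so far. The posterior is a product measure. Let $p_t(k)$ be the probability that $I_t=k$, and $q_t(e)$ the probability that pair $e$ duels, both given $H_t$. Then
$$\tfrac1A\,\mathbb P_t[k\in W(\theta)]\le p_t(k)\le\mathbb P_t[k\in W(\theta)],\qquad q_t(\{i,j\})=2p_t(i)p_t(j).\tag{1}$$

We generate in advance an independent *stream* of outcomes for each pair. Conditioning on $X$ and the streams does not change these selection probabilities. Each value of $N_e$ is used by at most one duel of $e$. So, under this conditioning, for any $h\ge0$ and any starting count $n_0$,
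$$\mathbb E\sum_tq_t(e)h(N_e)\le\sum_{n\ge n_0}h(n).\tag{2}$$
Splitting at $N_e=\lceil\kappa^{-1}\log T\rceil$ gives, for positive $b,\xi,\kappa$ that may depend on the streams,
$$\mathbb E\sum_{t\le T}\min\{b\,q_t(e),\ \xi e^{-\kappa N_e}\}\le b\lceil\kappa^{-1}\log T\rceil+\xi.\tag{3}$$

Under the uniform prior, after $n$ duels with empirical mean $\hat x$, the Beta posterior density $\varphi$ satisfies
$$\min\{z,1-z\}^n\le\varphi(z)\le(n+1)e^{-2n(z-\hat x)^2}.\tag{4}$$
We put $\ell=\lceil\log\log T\rceil$, and take $T$ large in all lower bounds.

### A.1 Proof of Theorem 4.1

**(a)** Theorem 4.2(a) shows that 3 implies 1, and 1 clearly implies 2. Assume 2. Then (L) holds by Theorem 4.3(a). For a tournament rule, (S) follows from Theorem 4.3(b). For a single-winner rule, (L) forces a pivotal pair to consist of the old winner and the new one, which gives (S).

**(b)** Suppose that regular matrices $X$ and $Y$ agree on row $i$, and $i$ wins at $X$. Add the same small random vector to both. Their winners do not change, and almost surely every matrix formed by mixing their entries is regular. Changing one entry at a time and using (L), we see that $i$ wins at $Y$.

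Let $V$ be the set of actions that win at some regular matrix. For $i\in V$, let $G_i$ be the nonempty open set of $i$th rows of the regular matrices won by $i$. Let $G_i^e$ be its projection on the coordinate $X_e$, where $i\in e$.

For $e=\{i,j\}\subseteq V$, the sets $G_i^e$ and $G_j^e$ are disjoint. Otherwise, the matrices with row $i$ in $G_i$ and row $j$ in $G_j$ would form a nonempty open set, and a regular member of it would have two winners.

If $|V|\ge3$, arrange $V$ in a cycle. Its edges are distinct pairs, so some regular $X$ has $X_e\in G_j^e$ whenever $e=\{i,j\}$ and $j$ follows $i$. No $i\in V$ then has its row in $G_i$. So $X$ has no winner, a contradiction.

**(c)** Combine Section 2.2.3 with Theorems 4.2(a) and 4.3(c). ∎

### A.2 Proof of Theorem 4.2

We first control a single posterior along its whole stream.

**Lemma.** *Let $x\in(0,1)$ and $0<r\le1$. Let $Q(n)$ be the posterior mass of $B=(x-r,x+r)\cap(0,1)$ after $n$ Bernoulli$(x)$ outcomes. There is a random variable $\xi$, with $\mathbb E\,\xi^{1+\gamma}<\infty$ for some $\gamma>0$, such that for all $n$,*
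$$1/Q(n)\le1+\xi,\qquad1-Q(n)\le\xi e^{-nr^2/2}.$$

**Proof.** Let $\lambda$ be the likelihood function after $n$ outcomes. For $x+r\le z<1$ and $y\in[x+r/3,x+2r/3]$,
$$\mathbb E\frac{\lambda(z)}{\lambda(y)}=\left(1-\frac{(z-y)(y-x)}{y(1-y)}\right)^n\le e^{-8nr^2/9}.$$
Jensen's inequality gives $(\int_B\lambda)^{-1}\le(3/r)^2\int_{x+r/3}^{x+2r/3}\lambda^{-1}$. The case $z\le x-r$ is symmetric. Integrating over $z\notin B$ yields
$$\mathbb E[1/Q(n)-1]\le(3/r)e^{-8nr^2/9}.$$

By (4), $1/Q(n)\le C^{n+1}$ for a constant $C$. Hence
$$\mathbb E(1/Q(n)-1)^{1+\gamma}\le C^{\gamma(n+1)}(3/r)e^{-8nr^2/9}.$$
For small $\gamma$, Minkowski's inequality shows that $\xi=\sum_ne^{nr^2/2}(1/Q(n)-1)$ has the stated moment. Both inequalities follow from its definition. ∎

**Correcting a sample.** Put $W^*=W(X)$, $r=\delta(X)$ and $\kappa=r^2/2$. Apply the lemma to each pair, obtaining $B_e$ and $\xi_e$. By independence, $Z=\prod_e(1+\xi_e)$ has a finite moment of order greater than one. Condition on the streams. The regret at time $t$ is at most $\epsilon_t=\mathbb P_t[W(\theta)\ne W^*]$.

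Draw $\theta$ from the posterior and visit the pairs in a fixed order. At pair $e$, if $\theta_e\notin B_e$, redraw it from its posterior conditioned on $B_e$. The final matrix has winner set $W^*$. Every intermediate matrix has density at most $Z$ with respect to the posterior, and is almost surely regular.

Consider any event, of probability $a$, on which the step at $e=\{i,j\}$ changes the winners. On this event $\theta_e\notin B_e$. By (S), each of $i$ and $j$ wins just before or just after the step. So (1) and the lemma give
$$a\le\xi_ee^{-\kappa N_e},\qquad a\le2AZ\min\{p_t(i),p_t(j)\}.\tag{5}$$

**(c)** By (5),
$$\epsilon_t\le\sum_e\min\{AZ\sqrt{2q_t(e)},\ \xi_ee^{-\kappa N_e}\}.$$
Split at $N_e=n^*=\lceil\kappa^{-1}\log T\rceil$, and use (2) with the Cauchy–Schwarz inequality. The conditional regret is at most $\sum_e(AZ\sqrt{2Tn^*}+\xi_e)$. Now average over the streams.

**(a)** First suppose $\epsilon_t>1/2$. Some pair $e$ makes the *first* change of winners with probability $a\ge1/(2m)$. On that event, (L) puts an endpoint of $e$ in $W(\theta)$. So one endpoint has selection probability at least $a/(2A)$. Together with (5), this gives
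$$q_t(e)\ge\frac1{8m^2A^2Z},\qquad N_e\le\kappa^{-1}\log(2mZ).$$
By (2), the expected number of such rounds is at most
$$8m^3A^2\,\mathbb E\big[Z(1+\kappa^{-1}\log(2mZ))\big]<\infty.$$

Now suppose $\epsilon_t\le1/2$. Let $a_e$ be the probability that $e$ makes the *last* change, so that $\epsilon_t\le\sum_ea_e$. If $a_e>0$, then (L) puts an endpoint $i$ of $e$ in $W^*$, and $p_t(i)\ge1/(2|W^*|)$. Thus (5) gives
$$a_e\le\min\{2A^2Zq_t(e),\ \xi_ee^{-\kappa N_e}\}.$$
Apply (3) and average over the streams.

**(b)** We improve the estimate for $\epsilon_t\le1/2$. Pass from one posterior sample to an independent one, a pair at a time. Every intermediate matrix now has the posterior law. Let $a_e$ be the probability that the step at $e$ changes the winner set to $W^*$. Then $\sum_ea_e\ge\epsilon_t(1-\epsilon_t)\ge\epsilon_t/2$.

If $a_e>0$, then (L) gives $e=\{i,j\}$ with $i\in W^*$. By (S), either $j\in W^*$, or $j$ wins before the step whenever this change occurs. In both cases $p_t(j)\ge a_e/A$, so $a_e\le A|W^*|q_t(e)$.

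A change also requires one of the two samples to orient $e$ incorrectly. The lemma with radius $\Delta_e$ therefore gives $a_e\le2\xi'_ee^{-N_e\Delta_e^2/2}$, with $\xi'_e$ integrable. Inequality (3) now yields the stated bound.

None of these estimates depends on the initial counts, so they hold for every warm start. ∎

### A.3 Proof of Theorem 4.3

#### Part (a)

Suppose that almost every $X$ has $R_T(X)=O(T^\rho)$ for some $\rho=\rho(X)<1/2$. Draw $X$ from the uniform prior. For a set $V$ of actions, let
$$u_t^V=\sum_{k\notin V}p_t(k)=\mathbb E\left[\frac{|W(X)\setminus V|}{|W(X)|}\,\middle|\,H_t\right].$$
This is a nonnegative martingale. Put $u_t=u_t^{W(X)}$, so that $R_T(X)=\mathbb E[\sum_{t\le T}u_t\mid X]$.

Markov's inequality and the Borel–Cantelli lemma, applied at the times $2^k$, give $\sum_{s\le t}u_s=O(t^\rho\log^2t)$ almost surely. Hence $\min_{s\le t}u_s=O(t^{\rho-1}\log^2t)$.

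By the maximal inequality, the probability that $u^V$ falls to $2^{-k}$ or below and later exceeds $k^22^{-k}$ is at most $k^{-2}$. Almost surely this happens for only finitely many $(V,k)$. Consequently, almost surely,
$$u_t=O(t^{\rho-1}\log^4t),\qquad\sum_tu_t^2<\infty.$$
A pair of losers has $q_t(e)\le u_t^2$. By the conditional Borel–Cantelli lemma, it duels only finitely often. Bounded convergence also gives $\mathbb Eu_t\to0$.

Since (L) fails, there are open boxes $B$ and $B'$ that differ only in the interval for one pair $e$, such that $W$ takes different constant values on them and both ends of $e$ lose on $B$.

Almost surely on $\{X\in B\}$, the martingale $\mathbb P_t[B]$ has a positive limit. On the same event the posterior of $e$ eventually stops changing, so $\mathbb P_t[B']/\mathbb P_t[B]$ is eventually a positive constant.

One of the two winner sets contains an action outside the other. Therefore $\mathbb E[u_t\mid H_t]\ge\mathbb P_t[B]\,\mathbb P_t[B']/A$. Fatou's lemma gives $\liminf\mathbb Eu_t>0$, a contradiction. ∎

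#### Part (b)

A small common perturbation removes ties from a violation of (S), so we may regard $W$ as a function on tournaments.

A *subcube* $\mathcal C$ is a set of tournaments obtained by fixing the directions of some pairs and leaving the others free. Write $W(\mathcal C)$ for the union of its winner sets. A free pair is *live* if it is contained in $W(\mathcal C)$, and *dead* otherwise.

A subcube is *blind* if $W$ is not constant on it and all its free pairs are dead. A violation of (S) is exactly a blind subcube with two elements, and every blind subcube contains one of these.

**Step 1: choosing the instance.** Let $\mathcal C_0$ contain all tournaments. Given a subcube $\mathcal C_s$ that contains a blind subcube, proceed as follows.

- If $W$, restricted to $\mathcal C_s$, depends on a dead pair of $\mathcal C_s$, stop. This is *Case 1*.
- Otherwise, look for a blind $\mathcal D_s\subseteq\mathcal C_s$ such that $W(\mathcal D_s)$ contains a free pair of $\mathcal C_s$. All such pairs are fixed in $\mathcal D_s$. Fix them in those directions to obtain $\mathcal C_{s+1}\supseteq\mathcal D_s$, and continue.
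- If there is no such $\mathcal D_s$, stop. This is *Case 2*.

The process ends within $m$ steps at a subcube $\mathcal C$. Choose $M,M'\in\mathcal C$ that differ only on $e=\{i,j\}$, with
$$j\notin W(M)\cup W(M'),\qquad W(M')\not\subseteq W(M).$$
In Case 1, choose them with $j\notin W(\mathcal C)$.

The instance $X$ has tournament $M$. The stronger action wins with probability $3/4$ on every pair except $e$, where it wins with probability $1/2+\eta$. The constant $\eta\in(0,1/4]$ is chosen in Step 5.

**Step 2: posterior estimates.** If a direction of a pair has $a$ wins and $b$ losses, its posterior probability is $\mathbb P[\mathrm{Bin}(a+b+1,1/2)\le a]$. This probability is

- (F1) at least $2^{-1-\max(b-a,0)}$, by comparison with $\mathrm{Bin}(2a+1,1/2)$;
- (F2) at least $1-e^{-(a+b)/18}$ if $a\ge2b$, by Hoeffding's inequality;
- (F3) at least an absolute constant $c_0>0$ if $|a-b|\le\sqrt{a+b}+1$, by the central limit theorem.

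If $a\ge2b$, we say that the pair *leans* in that direction.

From a given time, call the future *steady* if, for every pair other than $e$, each initial segment of its unused stream has at least two thirds of its outcomes in the direction of $M$. Since $3/4>2/3$, this event has a fixed positive probability. On it, a pair other than $e$ that leans toward $M$ continues to do so.

**Step 3: reaching $\mathcal C$.** Call a history *$\mathcal C_s$-ready* if

- each fixed pair of $\mathcal C_s$ has at least $\log^2T$ duels and leans in its fixed direction, and
- each free pair has at most $\Lambda_s\ell$ duels, where $\Lambda_s$ is a constant.

The empty history is $\mathcal C_0$-ready with $\Lambda_0=1$. We show by induction that a $\mathcal C$-ready history is reached within $T^{o(1)}$ rounds with probability $T^{-o(1)}$.

From a $\mathcal C_s$-ready history, *steering toward* $\mathcal D\subseteq\mathcal C_s$ is the following event. In the next rounds, each live pair of $\mathcal C_s$ that is fixed in $\mathcal D$ duels $\Lambda'\ell$ times, always with the outcome prescribed by $\mathcal D$. Here $\Lambda'\ge2\Lambda_s$ is an integer constant, so these pairs then lean toward $\mathcal D$.

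During these rounds, (F1) gives every member of $\mathcal C_s$ posterior probability at least $e^{-O(\ell)}$. By (1), each prescribed duel and outcome has probability at least $e^{-O(\ell)}$. So steering has probability at least $e^{-O(\ell^2)}=T^{-o(1)}$.

For the induction step, put
$$\tau=\left\lceil4^{m(\Lambda_s\ell+1)}\log^3T\right\rceil=e^{O(\ell)},$$
and choose $\Lambda'$ so large that $\tau e^{-\Lambda'\ell/18}\to0$. Steer toward $\mathcal D_s$, condition on a steady future, and run for $\tau$ rounds.

Until an action outside $W(\mathcal D_s)$ is selected, only pairs inside $W(\mathcal D_s)$ duel. These are fixed in $\mathcal C_{s+1}$, which contains both $M$ and $\mathcal D_s$, so they keep leaning toward $\mathcal D_s$. Two estimates therefore hold up to that time.

First, consider a sample that agrees with $\mathcal D_s$ on the steered pairs and on the fixed pairs of $\mathcal C_s$. It differs from a member of $\mathcal D_s$ only on dead pairs of $\mathcal C_s$, which do not affect the winners. By (F2), an outside action is thus selected with probability at most $2me^{-\Lambda'\ell/18}$ per round.

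Second, by (F1), every member of $\mathcal D_s$ has posterior probability at least $2^{-m(\Lambda_s\ell+1)}$. So each pair inside $W(\mathcal D_s)$ duels with probability at least $A^{-2}4^{-m(\Lambda_s\ell+1)}$ per round.

A union bound and binomial domination show that, with conditional probability $1-o(1)$, no outside action is selected and every inside pair receives at least $\log^2T$ duels. The history is then $\mathcal C_{s+1}$-ready, with $\Lambda_{s+1}=\Lambda_s+\Lambda'$.

Removing the conditioning costs a constant factor. The resulting bound holds from every $\mathcal C_s$-ready history, so the bounds for successive steps multiply.

**Step 4: Case 1.** Start from a $\mathcal C$-ready history and condition on a steady future. By (F2), $p_t(j)\le me^{-(\log^2T)/18}$ at all later times. So with probability $1-o(1)$, action $j$ is not selected again by time $T$, and $e$ does not duel.

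On that event, (F1) gives $\mathbb P_t[M']\ge e^{-O(\ell)}$ throughout. Each round costs at least $\mathbb P_t[M']/A$. Hence $R_T(X)\ge T^{1-o(1)}$.

**Step 5: Case 2.** Now $e$ is live, and (L) gives $i\in W(M)\cap W(M')$. Let $\mathcal K$ be the set of $K\in\mathcal C$ that agree with $M$ on dead pairs and have $j\in W(K)$. Let $M_K$ be whichever of $M,M'$ agrees with $K$ on $e$. Write $[K_1,K_2]$ for the smallest subcube containing $K_1$ and $K_2$.

*Claim.* For each $K\in\mathcal K$, there is a pair $f=\{w,k\}$ on which $K$ and $M_K$ differ, such that $w\in W(M_K)$ and $k\in W(K')$ for some $K'\in[M_K,K]$.

To prove this, let $\widetilde M$ agree with $M_K$ on the pairs that meet $W(M_K)$, and with $K$ elsewhere. Repeated use of (L) gives $W(\widetilde M)=W(M_K)$. The rule is not constant on $\mathcal D=[\widetilde M,K]$, and $W(\mathcal D)$ contains both $i$ and $j$. Since $e$ is free in $\mathcal C$, the stopping condition says that $\mathcal D$ is not blind. Any live pair of $\mathcal D$ is the required $f$.

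From a $\mathcal C$-ready history, steer toward $\{M,M'\}$. Then prescribe $O(\ell)$ further duels of $e$ that equalize its wins and losses. As in Step 3, this has probability $T^{-o(1)}$.

Condition on a steady future. For an integer $h$ chosen below, also condition on the unused stream of $e$ being tied after $v(v+1)$ outcomes, for each $v=1,\dots,h$. Put $n^*=h(h+1)$. This independent event has probability
$$\prod_{v=1}^h\binom{2v}v\left(\tfrac14-\eta^2\right)^v\ge(1-4\eta^2)^{n^*/2}(2h+1)^{-h}.\tag{6}$$
Let $\sigma$ be the time of the $n^*$th further duel of $e$. Up to time $\sigma$, (F3) applies to both directions of $e$.

Let $\pi_t(K)$ be the posterior probability of agreeing with $K$ on all pairs except the dead ones. For $K\in\mathcal C$, such a sample has winner set $W(K)$. Apart from $e$, all the pairs involved lean toward $M$. Hence, for $t\le\sigma$,
$$\pi_t(M),\ \pi_t(M')\ge c_1:=c_02^{-m}.$$

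For $K$, $K'$ and $f$ as in the claim, leaning also gives $\pi_t(K')\ge\pi_t(K)$. By (1) and (F2),
$$\pi_t(K)\le\min\{A^2c_1^{-1}q_t(f),\ e^{-N_f/18}\}.$$
Moreover,
$$p_t(j)\le me^{-(\log^2T)/18}+\sum_{K\in\mathcal K}\pi_t(K).$$
By (3), the expected number of further duels of $e$ up to time $\min(\sigma,T)$ is at most $C_A\log T$. The constant $C_A$ depends only on $A$, and not on $h$ or $\eta$.

Take the least $h$ with $n^*\ge2C_A\log T$. Markov's inequality gives $\sigma>T$ with conditional probability at least $1/2$. On that event, every remaining round costs at least $c_1/A$.

Finally, $(2h+1)^{-h}=T^{-o(1)}$. So (6) is at least $T^{-\varepsilon/2-o(1)}$ for a small enough fixed $\eta$. This proves $R_T(X)\ge T^{1-\varepsilon}$ for large $T$. ∎

#### Part (c)

Take a pivotal pair $e=\{i,j\}$ between $X^0$ and $Y^0$, where $j$ loses at both and $X^0(j,i)>Y^0(j,i)$. By Fubini's theorem, after a small common perturbation, almost every point of the segment between them is regular.

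Put $r=\delta(X^0)$. By monotonicity, $j$ loses at every regular matrix at distance less than $r$ from the segment. For any $\eta>0$, the segment contains regular $X$ and $Y$ at distance at most $\eta$ with $W(Y)\not\subseteq W(X)$.

Let $X$ be the true matrix. Supply $n=\lceil5r^{-2}\log T\rceil$ logged duels of $e$, and $T$ of every other pair. The log for $e$ contains exactly $\lfloor nY_e\rfloor$ ones with probability at least $T^{-C\eta^2-o(1)}$, where $C$ depends only on the segment.

On this event, (4) bounds the posterior mass of $\{|\theta_e-Y_e|\ge r\}$ by $T^{-2}$, and the mass of $\{|\theta_e-Y_e|<\delta(Y)\}$ tends to one. By the lemma, with probability at least $1/2$, every other pair has mass $e^{-\Omega(T)}$ at distance $\min\{r,\delta(Y)\}$ or more from its true value, at all times.

Given both events, $j$ is never selected by time $T$ with probability $1-o(1)$. Every round then costs at least $1/(2A)$. Choose $\eta$ with $C\eta^2<\varepsilon$. ∎

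### A.4 Proof of Theorem 4.4

Assume (S). Let $\theta,\theta',\theta''$ be independent posterior samples. Given $H_t$, the Bayesian regret at time $t$ is at most $\mathbb P_t[W(\theta)\ne W(\theta')]$.

Let $\iota_e$ be the probability that redrawing coordinate $e=\{i,j\}$ of a sample changes its winners. By (S) and (1),
$$\iota_e\le2A\min\{p_t(i),p_t(j)\}\le A\sqrt{2q_t(e)}.$$

Put $g=\log(AT)$ and $w_e=\sqrt{g/N_e}$, with $w_e=\infty$ if $N_e=0$. Let $\zeta_t$ be the posterior probability that some coordinate is farther than $w_e$ from its empirical mean. Hoeffding's inequality and a union bound over pairs and counts give $\mathbb E\zeta_t\le2mTe^{-2g}\le1/T$.

Define
$$U=\{e:\mathbb P_t[\delta(\theta)\le2w_e]\ge1/2\},$$
and let $\bar w$ be the largest $w_e$ with $e\notin U$, or zero if there is none. The event $G=\{\delta(\theta'')>2\bar w\}$ has probability at least $1/2$, and is independent of $\theta$ and $\theta'$.

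Form $\phi$ and $\phi'$ from $\theta$ and $\theta'$ by replacing their coordinates in $U$ with those of $\theta''$. If $G$ holds and all three samples lie in the confidence intervals, then $W(\phi)=W(\theta'')=W(\phi')$. Replacing the coordinates one at a time also gives $\mathbb P_t[W(\theta)\ne W(\phi)]\le\sum_{e\in U}\iota_e$, and likewise for $\theta'$. Therefore
$$\tfrac12\,\mathbb P_t[W(\theta)\ne W(\theta')]\le3\zeta_t+2\sum_{e\in U}\iota_e.$$

Since $X$ has the posterior law given $H_t$, we have $\mathbf 1[e\in U]\le2\,\mathbb P[N_e\le4g/\delta(X)^2\mid H_t]$. Summing over time,
$$\mathbb E[R_T(X)]\le6+8\sqrt2A\sum_e\mathbb E\sum_{t\le T}\sqrt{q_t(e)}\;\mathbf 1[N_e\le4g/\delta(X)^2].$$

Given $X$, (2) and the Cauchy–Schwarz inequality bound the inner expectation by $\min\{T,\sqrt{5Tg}/\delta(X)\}$. As $8\sqrt{10}\,Am\le13A^3$, the stated bound follows. It is $o(T)$ by dominated convergence.

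If (S) fails between $X^0$ and $Y^0$, use the uniform prior on these two matrices. It is a product prior, because they differ in one coordinate. The spoiler is never selected, so the posterior never changes. Label the matrices so that $W(Y^0)\not\subseteq W(X^0)$. With probability $1/4$ the truth is $X^0$ and the sample is $Y^0$, so each round costs at least $1/(4A)$. ∎

### A.5 Proof of Theorem 4.5

Choose $r>0$ smaller than the distance in condition 1, the margin of $Y$, and the margins of one witness for each $k$ in condition 2. Put $\kappa=r^2/2$, and let $B_f$ be the interval of radius $r$ around $Y_f$.

**Entering the trap.** For $f\notin F$ we have $X_f=Y_f$. By the lemma, there is a constant $C$ such that, with probability at least $1/2$,
$$\mathbb P_t[\theta_f\notin B_f]\le Ce^{-\kappa N_f}\quad\text{for all }f\notin F\text{ and all }t.\tag{7}$$

For each $f\in F$, require its first $n=\Lambda\ell$ outcomes to contain exactly $\lfloor nY_f\rfloor$ ones. This has probability at least $e^{-O(\ell)}$. By (4), if the constant $\Lambda$ is large, the resulting posterior has mass at most $\log^{-2}T$ outside $B_f$.

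Condition on these stream events. Require the first rounds to consist of $n$ duels of each pair in $F$ and $\Lambda'\ell$ duels of every other pair, where $\Lambda'$ is a larger constant. Every action wins on some fixed box, whose posterior mass during these rounds is at least $e^{-O(\ell)}$ by (4). So this start has probability at least $e^{-O(\ell^2)}$.

**Staying in it.** Let $\sigma$ be the time of the next duel in $F$. From the end of the start up to time $\sigma$, three estimates hold:

- $\mathbb P_t[W(\theta)\ne W(Y)]\le m\log^{-2}T$.
- By condition 2, (4) and (7), every $k\ne j$ has $p_t(k)\ge\beta$, where $\beta=e^{-O(\Lambda\ell)}$ does not depend on $\Lambda'$.
- By condition 1 and (7), $p_t(j)\le\sum_{f\notin F}\min\{p_t(j),Ce^{-\kappa N_f}\}$.

Sum the last estimate up to time $\min(\sigma,T)$. If $j\notin f$, then $q_t(f)\ge\beta^2$. By (2), the expected contribution of $f$ is at most $C\beta^{-2}\sum_{v\ge\Lambda'\ell}e^{-\kappa v}$, which is at most one for large $\Lambda'$.

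Every other $f\notin F$ joins $j$ to a member of $W(Y)$. For these pairs $q_t(f)\ge p_t(j)/A$, so (3) bounds the contribution by $O(\log T)$. The expected sum of $p_t(j)$ is therefore $O(\log T)$.

A duel in $F$ requires both $j$ and another action outside $W(Y)$. Its probability at time $t$ is at most $2m\,p_t(j)\log^{-2}T$. Hence, given the start, $\sigma\le T$ has probability $O(1/\log T)$.

On the complementary event, $p_t(k)\ge\beta$ for every $k\ne j$ in all $T-O(\ell)$ remaining rounds. Multiplying by the probability of entering the trap gives at least $Te^{-O(\ell^2)}$ expected selections. ∎
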